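# On which constraints benefit a receiver of signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Kempe and Subramanian showed that in Bayesian persuasion with two states, two actions and a partially aligned sender, tighter feasible quotas never hurt the receiver. They also showed that this fails with three states. We extend their theorem to all finite state and action spaces by placing the constraint on the sender's *bias*: his utility minus a nonnegative multiple of the receiver's. Confining the expected bias to a smaller interval never hurts the receiver, provided that the interval contains the full-information value and the sender breaks ties in her favor.

When the bias depends only on the action, we prove a converse. A closed convex constraint on action probabilities is harmless to every receiver for whom it is feasible if and only if it is such an interval constraint or fixes the expected bias. Finally, we determine all senders against whom tighter feasible quotas are harmless for every prior and every state-matching receiver. With two actions and any finite number of states, the condition is a single inequality. With more actions, it is very restrictive.

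## 1 Introduction

A broker cares somewhat about his client's returns. He also earns a commission of 2% on gold funds, 1% on silver funds, and nothing on index funds.

> CLIENT: You keep steering me toward gold. From now on, it gets at most a third of my purchases.
>
> BROKER: Understood. Have you looked at silver?
>
> CLIENT: Let me try again. I will buy any of the three, but your commissions must average at most 1%.
>
> BROKER: Then let me tell you which purchases are worth it.

The client tied her own hands twice. Her first rule merely redirected the broker's efforts. Her second rule limited the one quantity about which they disagree, so that once the limit is reached, the broker can gain only by serving her better. With just two funds, the two rules would be of the same kind.

Su, Kempe and Subramanian [12] proved that limits of the first kind help in binary settings, and asked for a broad and natural class of larger instances in which being constrained still helps. We provide such a class, and determine how far the phenomenon extends.

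### 1.1 The Model in Brief

A sender commits to a signaling scheme, as in Kamenica and Gentzkow [9]. The receiver then maximizes her expected utility subject to a publicly known ex ante constraint. A *quota* bounds the probability of each action from above and below. A *budget* confines one expectation to an interval. A constraint is *feasible* if a fully informed receiver could satisfy it while acting optimally. All spaces are finite. As in [12], the sender chooses, among his optimal schemes, one that is best for the receiver.

### 1.2 Our Results

**Theorem 1 (main theorem, informal version).** *Write the sender's utility as a nonnegative multiple of the receiver's utility plus a bias. Tightening a feasible budget on the expected bias never hurts the receiver. This remains true in the presence of a fixed closed convex constraint on her action probabilities, if the budget permits her best fully informed behavior under that constraint.*

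The formal version, Theorem 2, makes no assumption on either utility function. In general, its budget involves both states and actions. If the bias depends only on the action, the budget involves only action probabilities. This case covers state-independent senders, commissions, and the quadratic constant-bias preferences of Crawford and Sobel [5]. It also contains the main theorem of [12].

Two characterizations complement this result.

- For a given action-dependent bias, no other closed convex constraint on action probabilities is always harmless, except for those that fix the expected bias (Theorem 3).
- For quotas, we give a necessary and sufficient condition on the sender for the conclusion of [12] to hold for all priors and all state-matching receivers (Theorem 4). With two actions, this removes the restriction to two states and weakens the alignment assumption as far as possible.

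We also show that a three-state extension, stated without proof in [12], is false as stated (Section 5.1).

### 1.3 Related Work

The closest work is [12], whose model and solution concept we adopt. Its Theorem 2 treats two states and two actions. Babichenko, Talgam-Cohen and Zabarnyi [2] constrain posterior beliefs rather than actions, and Ichihashi [7] limits the sender's information.

The idea that fixing an aggregate of the decisions neutralizes a bias is well established. It underlies the linked mechanisms of Jackson and Sonnenschein [8], the comparative cheap talk of Chakraborty and Harbaugh [4], and the quotas and budgets of Frankel [6]. In persuasion, Bergemann, Gan and Li [3] study senders whose utility is the receiver's plus a function of the action. They show that fixing the entire action distribution aligns such a sender, and that rules of this form are robustly optimal. Our use of a budget on the bias builds on these ideas. What we add is the comparison between constraints that leave slack, and hence do not align the sender, together with the two characterizations.

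The cycles in Theorem 4 express cyclical monotonicity, familiar from Rochet [11] and used in persuasion by Lin and Liu [10]. Comparing quotas with slack requires a condition on paths as well.

## 2 Problem Formulation

### 2.1 States, Actions, and Utilities

The state is drawn from a finite set $\Theta$ according to a common prior $\mu$, which need not have full support. The action set $A$ is finite, and the utilities are $U_S,U_R:\Theta\times A\to\mathbb R$.

An *outcome* is a distribution $x$ on $\Theta\times A$ with state marginal $\mu$. We write $q(x)\in\Delta(A)$ for its action marginal, and $S(x),R(x)$ for the expected utilities. The receiver's *loss* is
$$\ell(\theta,a)=\max_{a'}U_R(\theta,a')-U_R(\theta,a),$$
with expectation $\ell(x)$.

**Definition 1 (Bias).** For a fixed $\alpha\ge0$, the *expected bias* is $B(x)=S(x)-\alpha R(x)$. The sender has *action bias* $v\in\mathbb R^A$ if
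$$U_S(\theta,a)=\alpha U_R(\theta,a)+v_a+h(\theta)$$
for some function $h$. In that case, $B(x)$ equals $v\cdot q(x)$ plus a constant.

### 2.2 Constraints

A *constraint* is a nonempty closed convex set $C\subseteq\Delta(A)$. It permits the outcomes with $q(x)\in C$, and it is *feasible* if it permits an outcome of loss zero. A *quota* is a constraint of the form $\{q:\underline b_a\le q_a\le\overline b_a\text{ for all }a\}$.

A *budget* is a closed interval $I$, and permits the outcomes with $B(x)\in I$. Under action bias $v$, budgets correspond to the constraints $\{q:v\cdot q\in J\}$ for closed intervals $J$. We call these *$v$-budgets*.

### 2.3 Signaling Schemes and Obedience

Given a scheme, the receiver chooses a best response among those whose outcome is permitted. (If the bias depends on the state, a scheme might admit no such response. It is then unavailable to the sender.)

For a stochastic matrix $P$ on $A$, let $xP$ be the outcome obtained from $x$ by replacing action $a$ with $a'$ with probability $P_{aa'}$.

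**Definition 2 (Obedience).** A permitted outcome $x$ is *obedient* if $R(xP)\le R(x)$ whenever $xP$ is permitted. An *equilibrium outcome* maximizes $S$ among obedient outcomes and, subject to this, maximizes $R$.

This is the ex ante incentive compatibility of [12]. A best response to any scheme yields an obedient outcome $x$, because every $xP$ is attainable from the same scheme. Conversely, an obedient outcome is induced by recommending its actions.

Let $O(C)$ be the set of obedient outcomes under $C$, and $W(C)$ the receiver's equilibrium utility. We write $O(C,I)$ and $W(C,I)$ when the budget $I$ is imposed as well.

**Proposition 1.** *The set $O(C)$ is nonempty and compact.*

*Proof.* A permitted outcome maximizing $R$ is obedient. Now suppose that $x_m\in O(C)$, $x_m\to x$, and $q(xP)\in C$. Since $q(x_m)\to q(x)$, there are stochastic matrices $T_m$ with $q(x_mT_m)=q(x)$ that change the action with probability tending to zero. The outcome $x_mT_mP$ has marginal $q(xP)\in C$, so $R(x_mT_mP)\le R(x_m)$. In the limit, $R(xP)\le R(x)$. ∎

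## 3 Our Main Result

**Theorem 2.** *Fix any prior, any utilities, any $\alpha\ge0$, and any constraint $D$. Let $x^*$ maximize $R$ subject to $q(x)\in D$, and put $R^*=R(x^*)$ and $B^*=B(x^*)$. Let $I\subseteq I'$ be budgets containing $B^*$. Then equilibrium outcomes exist under both budgets, and*
$$W(D,I)\ge W(D,I').$$
*Moreover, if $D=\Delta(A)$ and an equilibrium outcome $x'$ under $I'$ has $B(x')>b:=\sup I$, then*
$$R^*-W(D,I)\le\frac{b-B^*}{B(x')-B^*}\,\bigl(R^*-W(D,I')\bigr).\tag{1}$$

Inequality (1) says that the receiver's loss shrinks at least in proportion to the excess bias.

*Proof.* A tighter constraint removes outcomes, but it also removes deviations, and so it can make new outcomes obedient. We show that for a budget on the bias, the sender cannot profit from this second effect.

**Step 1: Interpolation.** *If $x\in O(D)$ and $B^*\le s\le B(x)$, then some $y\in O(D)$ has $B(y)=s$ and $R(y)\ge R(x)$.*

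Mixing $x$ with $x^*$ need not preserve obedience under $D$, so we mix the schemes and let the receiver respond afresh. For $t\in[0,1]$, consider the scheme that reveals the state with probability $t$, and otherwise sends the recommendation of $x$, using disjoint sets of signals. Let $X_0$ be the set of all outcomes $xP$, and $X_1$ the set of all outcomes. The outcomes attainable from this scheme form the set $X_t=(1-t)X_0+tX_1$, which contains $x$.

The set $\{(t,y):y\in X_t\}$ is the convex hull of $\{0\}\times X_0$ and $\{1\}\times X_1$. It is compact and convex, and remains so when we impose $q(y)\in D$. Hence
$$\rho(t)=\max\{R(y):y\in X_t,\ q(y)\in D\}$$
is concave and upper semicontinuous on $[0,1]$, and therefore continuous. Also, $\rho(t)\ge R(x)$. The sets $Y_t$ of maximizers are nonempty and convex, and have a closed graph. They satisfy $Y_t\subseteq O(D)$, $x\in Y_0$ and $x^*\in Y_1$.

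Consider the set of $t$ for which some $y\in Y_t$ has $B(y)\ge s$, and the set of $t$ for which some $y\in Y_t$ has $B(y)\le s$. Both are closed and nonempty, and together they cover $[0,1]$. They therefore share a point $t$. By convexity, $Y_t$ contains the required $y$.

**Step 2: Newly obedient outcomes are dominated.** For a budget $J\ni B^*$, let
$$O_J=\{y\in O(D):B(y)\in J\}.$$
This is a compact subset of $O(D,J)$ containing $x^*$. We claim that *for every $x\in O(D,J)$, some $y\in O_J$ has $R(y)\ge R(x)$ and $B(y)\ge B(x)$.*

If $B(x)\le B^*$, take $y=x^*$. Otherwise, let $\tilde x$ maximize $R$ among the outcomes $xP$ permitted by $D$ alone. Then $\tilde x\in O(D)$ and $R(\tilde x)\ge R(x)$. There are two cases.

1. If $B(\tilde x)\ge B(x)$, apply Step 1 to $\tilde x$ with $s=B(x)$.
2. If $B(\tilde x)<B(x)$, a small move from $x$ toward $\tilde x$ keeps the bias in $[B^*,B(x)]\subseteq J$. It is thus a permitted deviation, and obedience gives $R(\tilde x)\le R(x)$. Hence $x\in O(D)$, and we take $y=x$.

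Since $S=\alpha R+B$, the claim shows that maximizing $(S,R)$ lexicographically over $O_J$ yields an equilibrium outcome under $D$ and $J$.

**Step 3: Comparison.** All equilibrium outcomes under a given budget have the same values of $S$, $R$ and $B$. We may therefore take equilibrium outcomes $x\in O_I$ and $x'\in O_{I'}$. From $S(x')\ge S(x^*)$ and $R(x')\le R^*$, we get $B(x')\ge B^*$.

If $B(x')\le b=\sup I$, then $x'\in O_I\subseteq O_{I'}$, so the two equilibrium utilities coincide.

Otherwise, Step 1 gives $y\in O_I$ with $B(y)=b$ and $R(y)\ge R(x')$. Then
$$\alpha R(x)+b\ \ge\ S(x)\ \ge\ S(y)\ =\ \alpha R(y)+b.$$
If $\alpha>0$, it follows that $R(x)\ge R(y)$. If $\alpha=0$, then $y$ is sender-optimal, and $R(x)\ge R(y)$ follows from the tie-breaking rule. In both cases, $R(x)\ge R(x')$.

Finally, $O(\Delta(A))$ is defined by linear inequalities, and is thus convex. For $D=\Delta(A)$, we may therefore use $y=tx'+(1-t)x^*$ with $t=(b-B^*)/(B(x')-B^*)$. This gives (1). ∎

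Choosing $x^*$ to have loss zero, we obtain a statement about action probabilities alone.

**Corollary 1.** *Let the sender have action bias $v$. Let $C\subseteq C'$ be $v$-budgets, and let $D$ be a constraint such that $D\cap C$ is feasible. Then $W(D\cap C)\ge W(D\cap C')$.*

For example, if $U_R=-(a-\theta)^2$ and $U_S=-(a-\theta-\beta)^2$ with $\beta\neq0$, then $v_a=2\beta a$, and the budget restricts the mean action. If the bias is a bonus for one action, the budget is a quota on that action, and the other actions may carry fixed quotas of their own.

To recover Theorem 2 of [12], take two states and two actions, and put
$$r_i=U_R(\theta_i,a_1)-U_R(\theta_i,a_2),\qquad s_i=U_S(\theta_i,a_1)-U_S(\theta_i,a_2).$$
The hypotheses of [12] are $r_1\ge0\ge r_2$ and *action matching*, that is, $U_S(\theta_i,a_i)\ge U_S(\theta_j,a_i)$ for $j\ne i$. Adding the two action-matching inequalities gives $s_1\ge s_2$.

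If $r_1=r_2$, the receiver is indifferent among all outcomes. Otherwise, $s_i=\alpha r_i+\beta$ for $\alpha=(s_1-s_2)/(r_1-r_2)\ge0$ and some $\beta$, so the sender has action bias $(\beta,0)$. If $\beta=0$, the equilibrium loss is zero under every feasible quota. If $\beta\ne0$, every quota is a $v$-budget, and Corollary 1 applies.

### 3.1 Necessity of Constraining the Bias

Fix $A$, $\alpha\ge0$ and $v\in\mathbb R^A$. Call a constraint $C$ *harmless* if $W(C)\ge W(\Delta(A))$ for every finite state space, prior and $U_R$ for which $C$ is feasible, where $U_S(\theta,a)=\alpha U_R(\theta,a)+v_a$.

**Theorem 3.** *A constraint $C$ is harmless if and only if it is a $v$-budget or $v\cdot q$ is constant on $C$. Every other constraint is feasible for, and strictly hurts, some receiver who has at most $2|A|-1$ states and a unique best action in each.*

*Proof.* A $v$-budget is harmless by Corollary 1. If $v\cdot q$ is constant on $C$, any permitted outcome of loss zero is an equilibrium outcome.

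Now let $C$ be of neither kind. We construct a receiver with a nearly perfect safe action, which $C$ prevents her from using freely.

**Step 1: A supporting hyperplane.** Let $[L,U]$, with $L<U$, be the range of $v\cdot q$ on $C$. Since $C$ is not a $v$-budget, some $z\in\Delta(A)\setminus C$ has $s_0:=v\cdot z\in[L,U]$. Since $C$ is closed, we can perturb $z$ so that $L<s_0<U$. Choose $c^0$ with $c^0\cdot z>\max_{p\in C}c^0\cdot p$, and define the concave function
$$\varphi(s)=\max\{c^0\cdot p:p\in C,\ v\cdot p=s\},\qquad s\in[L,U].$$
Let $q$ attain $\varphi(s_0)$, let $\tau$ be the left derivative of $\varphi$ at $s_0$, and put $c=c^0-\tau v$. As $\tau$ is a supergradient,
$$c\cdot p\le c\cdot q<c\cdot z\qquad\text{for all }p\in C.\tag{2}$$

Let $K=\arg\max_a c_a$, and let $k$ minimize $v_a$ over $K$. By the strict inequality in (2), some action $h\notin K$ has $q_h>0$. For large enough $M\ge0$, the vector $\psi=v-Mc$ satisfies
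$$\psi_a\le\psi_i\quad(a\in K,\ i\notin K),\qquad\qquad\psi_k\le\psi_i\quad(i\in A).\tag{3}$$

Let $p^\delta$ attain $\varphi(s_0-\delta)$. Then $v\cdot(q-p^\delta)=\delta$, while $c\cdot(q-p^\delta)=o(\delta)$ by the choice of $\tau$. Thus $\psi\cdot(q-p^\delta)>0$ for some $\delta>0$. On the segment from $p^\delta$ to $q$, choose $p\in C$ with
$$\gamma:=\psi\cdot(q-p)>0,\qquad\|p-q\|_1\le\tfrac12\min\{q_a:q_a>0\}.$$

**Step 2: The instance.** States are pairs of actions. For $a\ne h$, set
$$\mu(a,a)=\min(p_a,q_a),\qquad\mu(a,h)=(p_a-q_a)^+,\qquad\mu(h,a)=(q_a-p_a)^+,$$
and set $\mu(h,h)=q_h-\sum_{a\ne h}(p_a-q_a)^+$. Keep only the pairs of positive mass, of which there are at most $2|A|-1$. The first coordinate has distribution $p$, the second has distribution $q$, and $\mu(j,j)\ge q_j/2$ for all $j$.

For small $\epsilon>0$, let $U_R=-\ell$, where
$$\ell((i,j),a)=\begin{cases}0&\text{if }a=i,\\ \epsilon^2&\text{if }a\ne i,\text{ and either }a=k\text{ or }a=j\in K,\\ \epsilon&\text{if }a\ne i\text{ and }a=j\notin K,\\ 1&\text{otherwise.}\end{cases}$$
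The unique best action in state $(i,j)$ is $i$, so $C$ is feasible because $p\in C$. An unconstrained receiver can always play $k$, so her equilibrium loss is at most $\epsilon^2$.

**Step 3: An obedient outcome.** Let $x$ choose action $j$ in state $(i,j)$. Then $q(x)=q$ and $\ell(x)\le\epsilon$. Fix $\lambda>0$ with $\lambda(\max c-\min c)\le1/4$. Take $\epsilon\le1/4$ with $\epsilon\le\lambda(c_k-c_j)$ for all $j\notin K$.

Conditional on recommendation $j$, action $j$ minimizes the expected loss plus $\lambda c_a$ over all actions $a$. Indeed, its own value is at most $\epsilon+\lambda c_j$, and the alternatives are as follows.

- An action $a\notin\{j,k\}$ loses 1 in state $(j,j)$. Its value is at least $1/2+\lambda c_a\ge\epsilon+\lambda c_j$.
- If $j\notin K$, action $k$ has value at least $\lambda c_k\ge\epsilon+\lambda c_j$.
- If $j\in K\setminus\{k\}$, then $c_j=c_k$, and the state is $(j,j)$ or $(h,j)$. In both states, $k$ loses $\epsilon^2$ and $j$ loses at most $\epsilon^2$.

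Hence $\ell(xP)\ge\ell(x)+\lambda\,c\cdot(q-q(xP))$ for every $P$. By (2), $x\in O(C)$.

**Step 4: The equilibrium loss.** Let $y$ be an equilibrium outcome under $C$. Then $v\cdot q(y)\ge S(y)\ge S(x)\ge v\cdot q-\alpha\epsilon$. Together with (2), this gives
$$\psi\cdot q(y)\ge\psi\cdot p+\gamma-\alpha\epsilon.$$
By (3), every action $a$ that loses less than $\epsilon$ in state $(i,j)$ has $\psi_a\le\psi_i$. (If $a=j\in K$ and $j\neq i$, then $i=h\notin K$.) The other state-action pairs have probability at most $\ell(y)/\epsilon$ under $y$. Therefore
$$\psi\cdot q(y)\le\psi\cdot p+(\max\psi-\min\psi)\,\ell(y)/\epsilon.$$
Combining the two bounds yields
$$\ell(y)\ge\frac{\epsilon(\gamma-\alpha\epsilon)}{\max\psi-\min\psi}.$$
Since $\gamma$ and $\psi$ do not depend on $\epsilon$, this exceeds $\epsilon^2$ for small $\epsilon$. ∎

## 4 Quotas with Larger State and Action Spaces

We now return to quotas, and allow arbitrary senders. Let $A=\{1,\dots,n\}$ with $n\ge2$, and partition $\Theta$ into nonempty classes $\Theta_1,\dots,\Theta_n$. A receiver is *state-matching* if, for each $\theta\in\Theta_i$, her utility weakly decreases as the action moves away from $i$ in either direction. The *matching outcome* plays $i$ on $\Theta_i$, and has marginal $p_i=\mu(\Theta_i)$. The model of [12] is the case of singleton classes.

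Call the sender *quota-monotone* if $W(Q)\ge W(Q')$ for all state-matching receivers, all priors, and all quotas with $p\in Q\subseteq Q'$.

For $\theta\in\Theta_i$, the sender's *gain* from action $j$ is $g(\theta,j)=U_S(\theta,j)-U_S(\theta,i)$. In the complete directed graph on $A$, give the edge $i\to j$ the weight
$$w(i,j)=\max_{\theta\in\Theta_i}g(\theta,j).$$
All paths and cycles below are simple, and are called *positive* if their total weight is.

**Theorem 4.** *The sender is quota-monotone if and only if both of the following hold:*

*(a) Every positive path or cycle consists of a single edge, which is $2\to1$ or $(n-1)\to n$.*

*(b) No two positive edges share a vertex.*

*Proof.* View an outcome $x$ as a flow. For each $\theta\in\Theta_i$ and $j\ne i$, a separate arc from $i$ to $j$ carries $x(\theta,j)$ units, with gain $g(\theta,j)$ and loss $\ell(\theta,j)\ge0$ per unit. The net inflow at $j$ is $q_j(x)-p_j$. By flow decomposition [1], this flow is a sum of nonnegative flows on cycles and on paths, where each path leads from a vertex with net outflow to one with net inflow.

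**Sufficiency.** Let $x$ be obedient under a quota containing $p$. Discard all paths and cycles of nonpositive gain from its decomposition. This weakly benefits both players, and by (a), only single arcs along positive edges remain. We treat the edge $2\to1$; the other is symmetric.

Let $f_\theta\in[0,\mu(\theta)]$ be the remaining flow of a state $\theta\in\Theta_2$ with $g(\theta,1)>0$. We claim that
$$\sum_\theta f_\theta\le\kappa:=\min(\overline b_1-p_1,\ p_2-\underline b_2),\qquad\sum_\theta f_\theta\,\ell(\theta,1)\le\Lambda:=\sum_{\theta\in\Theta_1}\mu(\theta)\ell(\theta,2).\tag{4}$$
This is clear if $f=0$. Otherwise, both $q_1(x)-p_1$ and $p_2-q_2(x)$ are at least $\sum f_\theta>0$, which gives the first inequality. It also shows that the receiver may replace a small fraction of action 1 by action 2. Obedience then gives
$$\sum_{\theta\in\Theta}x(\theta,1)\bigl(\ell(\theta,2)-\ell(\theta,1)\bigr)\ge0.$$
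The terms from $\Theta_1$ sum to at most $\Lambda$. Those from $\Theta_2$ sum to at most $-\sum f_\theta\ell(\theta,1)$. All others are nonpositive by state matching. This proves (4).

Conversely, choose flows $f_\theta\in[0,\mu(\theta)]$ satisfying (4), or its mirror image, on each positive edge, and match all remaining mass. By (b), the outcome satisfies the quota. On recommendation 1, the receiver weakly prefers action 1 to action 2 by (4), and action 2 to all higher actions by state matching. Recommendation $n$ is symmetric, and any recommendation without inflow reveals the class. Thus the outcome is obedient.

The equilibrium is therefore found separately on each positive edge, by maximizing the gain and then minimizing the loss subject to (4). Without the second inequality, this problem is solved greedily. Sort the states by decreasing gain, break ties by increasing loss, and fill up to mass $\kappa$. The resulting loss $G(\kappa)$ is nondecreasing in $\kappa$.

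If $G(\kappa)\le\Lambda$, the greedy solution is optimal. If $G(\kappa)>\Lambda$, the optimum has loss exactly $\Lambda$. Indeed, a solution with smaller loss has strictly less gain than the greedy one, so a small move toward the greedy one would improve it. The equilibrium loss on the edge is thus $\min(G(\kappa),\Lambda)$, which cannot increase when the quota is tightened.

**Necessity for singleton classes.** Identify states with actions, and suppose that (a) or (b) fails. We find a quota that leaves some receiver strictly worse off than having no constraint. To *pin* action $a$ is to require $q_a=p_a$, and to *forbid* it is to require $q_a=0$. Each case assumes that the earlier ones do not apply.

1. *Some $g(i,j)+g(j,i)>0$.*

   Take any receiver with $\ell(i,j),\ell(j,i)>0$. Put masses $t$ and $1-t$ on $i$ and $j$, where $0<t<1$ and $t\ell(i,j)\ne(1-t)\ell(j,i)$. Pin all actions. Each permitted outcome swaps some mass $f$ between $i$ and $j$, and the uninformative outcome, with $f=t(1-t)$, is obedient. The gain increases with $f$, so the equilibrium loss is at least
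   $$(1-t)\cdot t\ell(i,j)+t\cdot(1-t)\ell(j,i)>\min\{t\ell(i,j),\,(1-t)\ell(j,i)\}.$$
   An unconstrained receiver attains the right-hand side with a constant action.

2. *Some $g(i,j)>0$ with an action $k$ strictly between $i$ and $j$.*

   Let $\ell(m,a)=0$ if $a$ lies weakly between $m$ and $k$, and $\ell(m,a)=1$ otherwise. An unconstrained receiver loses nothing by playing $k$. Take the uniform prior on $\{i,j\}$, and forbid all other actions. Always recommending $j$ is obedient and has positive gain. The only permitted outcome of loss zero is matching, which has gain zero. Hence the equilibrium loss is positive.

3. *Some other edge, different from $2\to1$ and $(n-1)\to n$, is positive.*

   After reversing the order if necessary, $g(i,j)>0$ with $j=i-1$ and $k:=j-1\ge1$. Let $\mu(k)=\epsilon\le1/2$ and $\mu(i)=1-\epsilon$. Set $\ell(i,j)=1$, $\ell(k,j)=0$ and $\ell(k,i)=2/\epsilon$, and let all other mismatches lose $4/\epsilon$. An unconstrained receiver loses less than 1 by playing $j$.

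   Pin $k$, and forbid all actions outside $\{i,j,k\}$. Consider recommending $k$ on mass $\epsilon/2$ of each of the two states, and $j$ otherwise. On both signals, $j$ is at least as good as $i$. The extra loss of $k$ over $j$ is proportional to the posterior probability of state $i$, which is weakly smaller on signal $k$. Thus this outcome is obedient.

   Every permitted outcome $x$ has gain $g(i,j)x(i,j)+O(\epsilon)$, with a constant depending only on $g$. For small $\epsilon$, an equilibrium outcome therefore has $x(i,j)\ge1/2$. Since replacing $j$ by $i$ is permitted, obedience requires $x(k,j)\ge\epsilon/4$. Since $k$ is pinned, $x(i,k)=\epsilon-x(k,k)\ge\epsilon/4$. The loss is thus at least 1.

4. *$n=3$, and both $2\to1$ and $2\to3$ are positive.*

   By symmetry, assume $g(2,1)\ge g(2,3)$. Take the uniform prior, let $\ell(2,1)=0$, and let all other mismatches lose 1. Without constraints, moving state 2 to action 1 gives the sender his best action in every state, at loss zero. Under the quota $q_1\le p_1$, only matching has loss zero, while pooling states 2 and 3 on action 3 is obedient and has positive gain.

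5. *The remaining case.*

   The set $E$ of positive edges is now contained in $\{2\to1,(n-1)\to n\}$, and its edges are disjoint. Some positive path or cycle $\Pi$ has at least three vertices. If $\Pi$ contains only one edge of $E$, shorten it to that edge and an adjacent one; it remains positive. Whether $\Pi$ contains one edge of $E$ or two, it now contains no reversal of an edge of $E$. Also, if it is a path, no edge of $E$ leads from its start to its end.

   Take the uniform prior. Let mismatches along $E$ lose 0, and all others lose 1. Without constraints, the sender obtains his best action in every state, at loss zero.

   Let $\delta=1/(2n)$. Pin all actions, except that if $\Pi$ is a path, the probability of its start may fall by up to $\delta$, and that of its end may rise by up to $\delta$. No nonzero flow on $E$ alone is permitted, so only matching has loss zero. Sending $\delta$ units along $\Pi$ is permitted and has positive gain. It remains to check that this is obedient.

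   Recommendation $a$ contains mass at least $\delta$ of state $a$, and mass $\delta$ of at most one other state $m$. If there is no such $m$, following it is optimal. Otherwise, following it loses at most $\delta$. A deviation to $a'$ loses at least $\delta$ in state $a$, unless $a\to a'$ is in $E$. In that event, $m\ne a'$ and $m\to a'$ is not in $E$, so the deviation loses $\delta$ in state $m$.

**Necessity for general classes.** A prior may be concentrated on one state per class, and a path or cycle leaves each class at most once. The singleton case therefore covers every failure of (a).

If only (b) fails, then $n=3$, and by symmetry $w(2,1)\ge w(2,3)>0$. Let $\theta,\theta'\in\Theta_2$ attain these two weights. If $\theta=\theta'$, the singleton case applies again. Otherwise, take the uniform prior on $\theta$, $\theta'$ and some $\theta''\in\Theta_3$. Let $\ell(\theta,1)=0$, and let all other mismatches lose 1.

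Under the quota $q_2\ge1/3$, flow decomposition and (a) bound the gain by $w(2,1)/3$. Moving $\theta$ to action 1 attains this bound at loss zero. If action 1 is also forbidden, only matching has loss zero, while pooling $\theta'$ and $\theta''$ on action 3 is obedient and has positive gain. The tighter quota thus hurts the receiver. ∎

**Corollary 2.** *Let there be two actions and any finite number of states, and put $s(\theta)=U_S(\theta,1)-U_S(\theta,2)$. The sender is quota-monotone if and only if*
$$\min_{\theta\in\Theta_1}s(\theta)\ \ge\ \max_{\theta\in\Theta_2}s(\theta).$$
*If this fails, every state-matching receiver with a unique best action in each state is strictly hurt by some feasible quota under some prior.*

*Proof.* For $n=2$, conditions (a) and (b) together say that $w(1,2)+w(2,1)\le0$, which is the displayed inequality. The last statement is Case 1 above. ∎

The players may thus disagree arbitrarily about how to rank the states within each class. In particular, the sender need not have an action bias.

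## 5 Discussion

### 5.1 A Proposed Extension to Three States

Section 5.1 of [12] asserts, without proof, that tighter quotas never hurt in the following setting. There are three states, and the receiver is state-matching with $\ell(2,1)\ge\ell(2,3)$. The sender weakly prefers lower actions in every state, and for each action weakly prefers states closer to it. With lower bounds, which that model allows, the assertion is false.

Take the uniform prior, and let the sender's utilities for the three actions be $(2,1,0)$ in every state. Then $S=1+q_1-q_3$. Let $\ell(2,1)=2$, let all other mismatches lose 1, and put $\delta=1/12$.

- Under $q_1\le1/3+\delta$ and $q_3\ge1/3-\delta$, moving mass $\delta$ of state 3 to action 1 is obedient and sender-optimal. The equilibrium loss is at most $\delta$.
- Tighten the lower bound to $q_3\ge1/3$. Moving mass $\delta$ of state 2 to action 1 is obedient, so every sender-optimal outcome has marginal $(1/3+\delta,\,1/3-\delta,\,1/3)$. Both paths from 2 to 1 lose 2 per unit, so the loss is at least $2\delta$.

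### 5.2 Scope of the Characterizations

Theorems 3 and 4 concern guarantees that hold across receivers and priors. The receivers constructed for Theorem 3 need not be state-matching. The examples for Theorem 4 use indifferences and states of probability zero, as the definitions in [12] allow. A particular receiver may therefore benefit from a constraint that these theorems exclude.

For two actions and a receiver without indifferences, Corollary 2 identifies exactly the pairs of utilities for which tighter feasible quotas never hurt under any prior. We leave the corresponding description of pairs open for three or more actions.

## References

1. Ahuja, R.K., Magnanti, T.L., Orlin, J.B.: *Network Flows*. Prentice Hall (1993)
2. Babichenko, Y., Talgam-Cohen, I., Zabarnyi, K.: Bayesian persuasion under ex ante and ex post constraints. arXiv:2012.03272
3. Bergemann, D., Gan, T., Li, Y.: Managing persuasion robustly: The optimality of quota rules. arXiv:2310.10024, version of July 2026
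4. Chakraborty, A., Harbaugh, R.: Comparative cheap talk. *Journal of Economic Theory* 132 (2007)
5. Crawford, V.P., Sobel, J.: Strategic information transmission. *Econometrica* 50 (1982)
6. Frankel, A.: Aligned delegation. *American Economic Review* 104 (2014)
7. Ichihashi, S.: Limiting Sender's information in Bayesian persuasion. *Games and Economic Behavior* 117 (2019)
8. Jackson, M.O., Sonnenschein, H.F.: Overcoming incentive constraints by linking decisions. *Econometrica* 75 (2007)
9. Kamenica, E., Gentzkow, M.: Bayesian persuasion. *American Economic Review* 101 (2011)
10. Lin, X., Liu, C.: Credible persuasion. *Journal of Political Economy* 132 (2024)
11. Rochet, J.-C.: A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16 (1987)
12. Su, S.-T., Kempe, D., Subramanian, V.G.: On the benefits of being constrained when receiving signals. arXiv:2110.10909 (2021)
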